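\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vq}{v_{\tt q}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\NEG}{\mathrm{NEG}}
\newcommand{\FAV}{\mathrm{FAV}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\bphi}{\bar\varphi}

\begin{document}
\title{Auctions versus Negotiations with Sunk Investments and Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an auctioneer who sells $k$ identical slots to $n>k$ bidders with independent and identically distributed one-dimensional types. The bidders simultaneously make hidden, sunk investments, and winners can be rewarded by contracts on the realized quality. Although the bidders are identical, an optimal mechanism may have to favor some of them, and its form is known only in special cases.

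We compare the optimum with two standard procedures: a symmetric auction open to everyone, and separate negotiations with $k$ bidders. As the main result, we prove
\[
\OPT\le k\cdot\NEG+\left(1-\tfrac kn\right)\AUC .
\]
Here $\NEG$ is the optimal revenue from one bidder, and $\AUC$ is the optimal revenue of a symmetric auction, which may use independent private lotteries. The bound holds whenever all winners receive a common contract. It also holds for unrestricted contracts if the type distribution has a monotone hazard rate, or if no action's quality distribution is a mixture of the others. In these settings, \emph{the better of the two procedures earns an $n/(2n-k)$ fraction of the optimal revenue, and this is tight for every $n$ and $k$}. Neither procedure alone guarantees a constant fraction. In the same settings, singling out $f$ bidders suffices for a $1-k/(f+1)$ fraction. Both guarantees follow from a symmetrization theorem for reduced forms that makes no assumption on the objective.
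\end{abstract}

\section{Introduction}
Suppose that a platform has a few ad slots to sell. Each advertiser decides how much to spend on her ad before she knows whether it will be shown. A better ad is worth more to her and to the platform, but the money is lost if she does not win. The platform cannot see the spending. It sees only the quality of the ads that run, and it can promise a reward that depends on this quality.

\citet{bu2026} introduced this model. They analyze symmetric equilibria of standard auctions and show that, as the number of bidders grows, the best linear contract passes the auctioneer's whole benefit from quality to the winner. They leave open the joint design of the mechanism and the contract.

The main obstacle to the joint problem is that symmetry is no longer free. Without investments, identical bidders can be treated identically at no loss. With sunk investments, an open auction finds the best types but makes every investment risky. Negotiating with a single bidder removes the risk and gives up the selection. Between these two procedures lie all the mechanisms that favor different bidders to different degrees at different types. Such mechanisms can be strictly optimal \citep{celik2009,gershkov2021}, and they have been characterized only with two bidders or under regularity conditions. We ask three questions.
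\begin{enumerate}
\item How much revenue is lost by an auctioneer who only chooses between a symmetric auction and negotiation?
\item Which auction and which contracts should she use?
\item How many bidders must she single out to come close to the optimum?
\end{enumerate}

\subsection{Our Results}
Throughout, types are independent and identically distributed, and investments are simultaneous. Our revenue guarantees hold in each of three settings:
\begin{itemize}
\item[(C)] all winners receive a common contract, as in \citet{bu2026};
\item[(H)] contracts are unrestricted, and the type distribution has a monotone hazard rate;
\item[(I)] contracts are unrestricted, and no action's quality distribution is a mixture of the others.
\end{itemize}
Settings (C) and (I) allow irregular type distributions, and (I) contains every instance with two actions.

For the first question, we prove $\OPT\le k\cdot\NEG+(1-k/n)\AUC$ (Theorem~\ref{thm:main}). With one slot, this says that \emph{everything favoritism can add to the best symmetric auction is worth at most one negotiation}. The better of auction and negotiation is therefore within a factor $2-k/n$ of the optimum. The factor is tight for all $n>k$, even if the auctioneer may run a symmetric auction on a shortlist of any size (Theorem~\ref{thm:tight}). Symmetric auctions are allowed to give bidders independent private lottery tickets, which are not needed in (H).

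For the second question, the optimal symmetric auction is explicit in (H) and (I) (Proposition~\ref{prop:explicit}). In (H), the highest types above a reserve win, and a winner receives the auctioneer's benefit from quality less an information-rent term. With one slot and a linear benefit, we also obtain a guarantee that requires no prior. A lottery between a second-price auction and a direct award, both with full pass-through, attains more than half of the optimal welfare (Corollary~\ref{cor:pass}).

For the third question, $f$ favored bidders suffice for a $1-k/(f+1)$ fraction of the optimum, whatever $n$ is. For one slot, the order $1/f$ of the loss is optimal in (C) and (I) (Theorem~\ref{thm:fav}).

The technical core is a statement about interim winning probabilities alone (Theorem~\ref{thm:sym}). Take any allocation rule. At each type, list the $n$ probabilities with which the different bidders would win if they had that type, and delete the $k$ largest. Let each of the $n$ bidders independently draw an entry from the remaining list for her type. We show that all these draws can be honored as interim winning probabilities. Since the objective plays no role here, our bounds also apply to other models in which revenue is nonlinear in the winning probability.

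\subsection{Related Work}
\paragraph{Pre-auction investments and favoritism.}
With participation costs, efficient and revenue-optimal auctions for identical bidders can be asymmetric \citep{stegeman1996,celik2009}. \citet{gershkov2021} express hidden investments through utilities that are convex in the winning probability. They find the optimal symmetric multi-unit auction under convexity and supermodularity conditions, and give a condition under which symmetry loses nothing. We use their reduced-form approach.

\citet{aks2024} study procurement with contractible quality and derive optimal asymmetric mechanisms for two firms. Their Proposition~13 is the closest antecedent of our main theorem. It shows, under an additional assumption, that the best symmetric auction with restricted entry admits either one firm or all firms. We compare these two extremes with \emph{all} mechanisms. \citet{aks2026} characterize the extreme reduced forms for one good and solve smooth nonlinear problems under a regularity condition, allowing heterogeneous bidders. Our result is approximate and needs identical bidders, but it covers several units and assumes no smoothness, convexity, or regularity of the reduced-form objective. We know of no earlier constant-factor guarantee for auction or negotiation against the asymmetric optimum with sunk investments.

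\paragraph{Simple versus optimal auctions.}
\citet{bulow1996} compare auctions with negotiations when values are exogenous. There, the optimal symmetric auction is optimal overall, while here it can earn an arbitrarily small share. \citet{gonczarowski2021} obtain half of the optimal revenue, up to a small additive error, with private participation costs. Their mechanism approaches bidders sequentially, which our timing rules out.

\paragraph{Contracts and reduced forms.}
The passage from mechanisms to reduced forms combines known ideas: virtual values and ironing \citep{myerson1981}, contracts whose power increases with the report \citep{laffont1987}, and the implementability criterion of \citet{hermalin1991}. Feasible reduced forms were characterized by \citet{border1991} and, for several units, by \citet{che2013}. Lemma~\ref{lem:binomial} is in the spirit of the comparisons between binomial and non-identical trials of \citet{hoeffding1956}.

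\subsection{Structure of This Paper}
Sect.~\ref{sec:prelim} gives the model. Sect.~\ref{sec:sym} proves the symmetrization theorem, and Sect.~\ref{sec:rev} derives the revenue guarantees. Sect.~\ref{sec:tight} proves tightness, and Sect.~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}
We use the model of \citet{bu2026} with identical bidders, extended to several slots and general mechanisms. Superscripts refer to bidders, and $[n]=\{1,\ldots,n\}$. We write $\Ber(p)$ and $\Bin(n,p)$ for Bernoulli and binomial variables, which are independent whenever they are added.

\paragraph{Bidder.}
There are $n$ bidders and $k$ identical slots, with $1\le k<n$. Each bidder wants one slot. Types $\theta$ are independent, with a common distribution function $D$ and a continuous positive density $d$ on $[0,B]$. A bidder takes a hidden action $j\in[m]$ and pays its cost $c_j$ whether or not she wins, where $0=c_1<\cdots<c_m$. If she wins, a quality $q$ is drawn from a distribution $\mathbf s_j$ on a bounded set $Q\subseteq\mathbb R_{\ge0}$, and her value is $\theta\vq(q)$. The function $\vq$ is bounded, positive and strictly increasing. The $\mathbf s_j$ are distinct and increasing in stochastic dominance. Thus $\nu_j=\E_{\mathbf s_j}[\vq(q)]$ satisfies $0<\nu_1<\cdots<\nu_m$.

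\paragraph{Auction and contract.}
A \emph{contract} is a bounded function $T:Q\to\mathbb R_{\ge0}$, and $\beta_j=\E_{\mathbf s_j}[T(q)]$. A \emph{mechanism} runs as follows.
\begin{enumerate}
\item Each bidder learns her type and a \emph{ticket} $\tau$, which only she and the auctioneer see. Tickets are uniform on $[0,1]$, independent of each other and of the types.
\item The bidders simultaneously choose actions and messages. One message opts out and gives no slot and no payment.
\item From the messages and tickets, the mechanism chooses, possibly at random, at most $k$ winners, the payments, and a contract for each winner.
\item The winners' qualities are realized and their contracts are paid.
\end{enumerate}
The auctioneer has a bounded benefit $\Omega(q)$ from each winner, with $\Omega_j=\E_{\mathbf s_j}[\Omega(q)]$. Her \emph{revenue} is the sum of payments and benefits, minus the contract transfers. All functions are measurable.

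\begin{assumption}\label{ass:main}
One of the following holds.
\begin{itemize}
\item[(C)] Every winner receives the same given contract $T$.
\item[(H)] Contracts are unrestricted, and $h=(1-D)/d$ is nonincreasing.
\item[(I)] Contracts are unrestricted, and no $\mathbf s_j$ is a convex combination of the other $\mathbf s_l$.
\end{itemize}
\end{assumption}

\paragraph{Virtual values.}
Let $\varphi(\theta)=\theta-h(\theta)$, and let $\bphi$ be its ironed version \citep{myerson1981}. It is nondecreasing and at most $B$, and it equals $\varphi$ if $\varphi$ is nondecreasing. For bounded nondecreasing $g$,
\begin{equation}\label{eq:iron}
\E[\varphi g]\le\E[\bphi g],\quad\text{with equality if $g$ is a function of $\bphi$.}
\end{equation}
With $\theta'\sim D$, define the \emph{quantile}
\[
u(\theta,\tau)=\Pr[\bphi(\theta')<\bphi(\theta)]+\tau\Pr[\bphi(\theta')=\bphi(\theta)].
\]
It is uniform on $[0,1]$, and $\bphi(\theta)$ is almost surely a nondecreasing function of it. If $\varphi$ is strictly increasing, as in (H), then $u=D(\theta)$.

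\subsection{Strategy, Equilibrium, and Benchmarks}
A strategy maps a type and a ticket to an action and a message. A bidder can randomize by using digits of her ticket that the mechanism ignores. Bidders are risk neutral, and we evaluate a mechanism together with an interim Bayes Nash equilibrium.

\begin{definition}
A mechanism with its equilibrium has \emph{$f$ favorites} if both are invariant under permutations of bidders $f+1,\ldots,n$. It is a \emph{symmetric auction} if $f=0$. Let $\FAV_f$ be the supremum of the expected revenue with $f$ favorites, and put $\AUC=\FAV_0$ and $\OPT=\FAV_n$. Let $\NEG$ be the supremum of the expected revenue with one bidder and one slot.
\end{definition}

All benchmarks use the contracts allowed by the setting. Negotiating separately with $k$ bidders yields $k\cdot\NEG$. Since tickets are independent, a symmetric auction cannot draw one favorite by a public lottery before the investments. Nor can it select one through an asymmetric equilibrium.

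\subsection{Reduced Forms}
Suppose that each bidder $i$ independently draws $z^{(i)}$ from an atomless probability space $(Z^{(i)},\pi^{(i)})$. In our model, the draw is $(\theta,\tau)$. A profile of functions $x^{(i)}:Z^{(i)}\to[0,1]$ is a \emph{feasible reduced form} if some rule selecting at most $k$ winners makes each bidder $i$ win with probability $x^{(i)}(z^{(i)})$, given $z^{(i)}$.

\begin{lemma}[\citealp{border1991,che2013}]\label{lem:border}
A profile is feasible if and only if, for all measurable $A_i\subseteq Z^{(i)}$,
\begin{equation}\label{eq:border}
\sum_i\int_{A_i}x^{(i)}\,d\pi^{(i)}\le\E\min\Big\{k,\sum_i\Ber\big(\pi^{(i)}(A_i)\big)\Big\}.
\end{equation}
If bidders $f+1,\ldots,n$ have the same space and the same function, it suffices to check $A_{f+1}=\cdots=A_n$, and the rule can be taken symmetric in these bidders.
\end{lemma}

Sect.~\ref{app:border} recalls the proof. In particular, lowering a feasible profile keeps it feasible. Also, feasibility depends only on the distribution of each $x^{(i)}$, since this determines the largest integral of $x^{(i)}$ over a set of given measure.

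\section{Symmetrization of Reduced Forms}\label{sec:sym}
In this section, all bidders draw from the same atomless space $(Z,\pi)$. Given a profile, let $x^{[1]}(z)\ge\cdots\ge x^{[n]}(z)$ be the numbers $x^{(1)}(z),\ldots,x^{(n)}(z)$ in sorted order. The order of the bidders may change with $z$.

\begin{theorem}[Symmetrization]\label{thm:sym}
Let $(x^{(1)},\ldots,x^{(n)})$ be feasible, and let $0\le f<n-k$. Then the following profile is feasible. Each bidder $i\le f$ draws $z$ and wins with probability $x^{[i]}(z)$. Each of the other $n-f$ bidders draws $z$ and an independent uniform rank $r\in\{f+k+1,\ldots,n\}$, and wins with probability $x^{[r]}(z)$.
\end{theorem}

\paragraph{Why ranks must be deleted.}
The usual symmetrization averages the $x^{(i)}$. This changes the probabilities that bidders face, and hence their investments. Drawing a rank preserves those probabilities, but several bidders may draw the same rank. If $k$ bidders always win in the original profile, any positive chance of drawing one of the top $k$ ranks is infeasible. The theorem says that deleting $k$ ranks always suffices, even though each remaining rank is then drawn more than once on average.

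\medskip
The proof uses two lemmas.

\begin{lemma}[Sorting]\label{lem:sort}
If $(x^{(1)},\ldots,x^{(n)})$ is feasible, then so is $(x^{[1]},\ldots,x^{[n]})$.
\end{lemma}
\begin{proof}
A fixed finite sequence of pairwise comparisons sorts every list. It therefore suffices to replace $(x^{(1)},x^{(2)})$ by their pointwise maximum and minimum. Take test sets $A_1,\ldots,A_n$. Split $A_1\setminus A_2$ into $E_1$, where $x^{(1)}\ge x^{(2)}$, and the rest $E_2$. Split $G=A_2\setminus A_1$ into any two parts $G_1,G_2$, and put $A_i'=(A_1\cap A_2)\cup E_i\cup G_i$ for $i=1,2$. Then
\[
\int_{A_1}\max\{x^{(1)},x^{(2)}\}+\int_{A_2}\min\{x^{(1)},x^{(2)}\}\le\int_{A_1'}x^{(1)}+\int_{A_2'}x^{(2)},
\]
and $\pi(A_1')+\pi(A_2')=\pi(A_1)+\pi(A_2)$. As $\pi$ is atomless, we can split $G$ so that
\[
|\pi(A_1')-\pi(A_2')|=\big(|\pi(E_1)-\pi(E_2)|-\pi(G)\big)_+\le|\pi(A_1)-\pi(A_2)|.
\]
Hence $\pi(A_1')\pi(A_2')\ge\pi(A_1)\pi(A_2)$. For concave $g$ and fixed $p_1+p_2$, the quantity $\E\,g(\Ber(p_1)+\Ber(p_2))$ is affine in $p_1p_2$, with slope $g(2)-2g(1)+g(0)\le0$. So the right side of \eqref{eq:border} for $(A_1',A_2',A_3,\ldots)$ is at most that for $(A_1,A_2,A_3,\ldots)$. Feasibility of the original profile now gives \eqref{eq:border} for the new one.
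\end{proof}

For $l>k$, define the weights
\[
w_l=\frac{k}{l(l-1)},\qquad\text{so that}\qquad\sum_{l=k+1}^{t}w_l=1-\frac kt .
\]

\begin{lemma}[Key Binomial Lemma]\label{lem:binomial}
Let $n>k$, and let $1\ge p_{k+1}\ge\cdots\ge p_n\ge0$ have average $\bar p$. Put $N_l=\Bin(l,p_l)+\sum_{r=l+1}^n\Ber(p_r)$. For each integer $0\le\kappa\le k$,
\[
\sum_{l=k+1}^nw_l\,\E\min\{\kappa,N_l\}\le\Big(1-\frac kn\Big)\E\min\{\kappa,\Bin(n,\bar p)\}.
\]
\end{lemma}
\begin{proof}
We use induction on $n$, for all $\kappa$ at once. Equality holds if $n=k+1$, $\kappa=0$, or $\bar p=0$. Otherwise, let $b=n-1-k\ge1$, let $p=p_n$, and let $y\ge p$ be the average of $p_{k+1},\ldots,p_{n-1}$.

Every $N_l$ with $l<n$ contains the summand $\Ber(p)$. Condition on it, and apply the induction hypothesis with $\kappa$ or $\kappa-1$, using $\min\{\kappa,N+1\}=1+\min\{\kappa-1,N\}$. The left side of the lemma is then at most
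\[
\Psi(y,p):=\frac b{n-1}\,\E\min\{\kappa,\Bin(n-1,y)+\Ber(p)\}+\frac k{n(n-1)}\,\E\min\{\kappa,\Bin(n,p)\}.
\]
The right side equals $\Psi(\bar p,\bar p)$, and $by+p=(b+1)\bar p$. It thus suffices to show that $\Psi(\bar p+s,\bar p-bs)$ is nonincreasing in $s\ge0$. That is, we need $\partial_y\Psi-b\,\partial_p\Psi\le0$ whenever $y\ge p$ and $y>0$.

Let $F(v)=\Pr[\Bin(n-1,v)\ge\kappa]$. Then
\begin{equation}\label{eq:F}
F'(v)=(n-1)\binom{n-2}{\kappa-1}v^{\kappa-1}(1-v)^{n-1-\kappa}.
\end{equation}
The probability $\Pr[\Bin(n-2,y)+\Ber(p)\ge\kappa]$ is affine in $p$, has slope $F'(y)/(n-1)$, and equals $F(y)$ at $p=y$. Moreover, the derivative of $\E\min\{\kappa,\cdot\}$ in the success probability of one trial is the probability that the other trials have fewer than $\kappa$ successes. Therefore,
\[
\partial_y\Psi=b\Big(1-F(y)+\frac{(y-p)F'(y)}{n-1}\Big),\qquad
\partial_p\Psi=\frac{b(1-F(y))+k(1-F(p))}{n-1}.
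\]
Since $b+k=n-1$, we obtain
\[
\partial_y\Psi-b\,\partial_p\Psi=\frac b{n-1}\Big((y-p)F'(y)-k\big(F(y)-F(p)\big)\Big).
\]
By \eqref{eq:F}, $F'(v)\ge(v/y)^{\kappa-1}F'(y)$ for $v\le y$. Integrating over $[p,y]$ gives
\[
F(y)-F(p)\ge\frac{yF'(y)}{\kappa}\Big(1-\Big(\frac py\Big)^{\kappa}\Big)\ge\frac{(y-p)F'(y)}{k},
\]
which is the required inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Let $n'=n-f$, and write $\xi_r=x^{[f+r]}$ for $r\in[n']$. By Lemma~\ref{lem:border}, it suffices to test sets $A_1,\ldots,A_f\subseteq Z$ for the first $f$ bidders and a single set $S\subseteq Z\times\{k+1,\ldots,n'\}$ for the others. Let $S_{k+1},\ldots,S_{n'}$ be the sections of $S$, and let $\bar p$ be the average of $p_r=\pi(S_r)$. Put
\[
\alpha=\sum_{i\le f}\int_{A_i}x^{[i]},\qquad
\sigma=\sum_{r=k+1}^{n'}\int_{S_r}\xi_r,\qquad
Y=\sum_{i\le f}\Ber(\pi(A_i)).
\]
We must show
\begin{equation}\label{eq:goal}
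\alpha+\frac{n'}{n'-k}\,\sigma\le\E\min\{k,Y+\Bin(n',\bar p)\}.
\end{equation}

If a point $z$ lies in exactly $t$ sections, move it to the first $t$ sections. This preserves $\bar p$ and does not decrease $\sigma$, because $\xi_r(z)$ is nonincreasing in $r$. So we may assume $S_{k+1}\supseteq\cdots\supseteq S_{n'}$.

For $k<l\le n'$, define
\[
\sigma_l=\sum_{r=1}^{l}\int_{S_l}\xi_r+\sum_{r=l+1}^{n'}\int_{S_r}\xi_r .
\]
Note that $\sigma_l$ includes the $k$ deleted ranks. The sorted profile is feasible by Lemma~\ref{lem:sort}, so
\begin{equation}\label{eq:level}
\alpha+\sigma_l\le\E\min\{k,Y+N_l\},
\end{equation}
where $N_l$ is as in Lemma~\ref{lem:binomial} with $n'$ in place of $n$.

We claim that $\sigma\le\sum_lw_l\sigma_l$. A point in no section contributes to neither side. Consider a point whose last section is $S_t$. It contributes $\xi_{k+1}+\cdots+\xi_t$ to $\sigma$. It contributes $\xi_1+\cdots+\xi_t$ to $\sigma_l$ for $l\le t$, and nothing for $l>t$. Since the $\xi_r$ are sorted,
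\[
\xi_{k+1}+\cdots+\xi_t\le\Big(1-\frac kt\Big)(\xi_1+\cdots+\xi_t)=\sum_{l=k+1}^tw_l\,(\xi_1+\cdots+\xi_t),
\]
which proves the claim. Summing \eqref{eq:level} with weights $w_l$ now gives
\[
\Big(1-\frac k{n'}\Big)\alpha+\sigma\le\sum_lw_l\,\E\min\{k,Y+N_l\}\le\Big(1-\frac k{n'}\Big)\E\min\{k,Y+\Bin(n',\bar p)\}.
\]
For the last step, condition on $Y$ and apply Lemma~\ref{lem:binomial} with $\kappa=(k-Y)_+$. Dividing by $1-k/n'$ yields \eqref{eq:goal}.
\end{proof}

\section{Auction versus Negotiation: Revenue Analysis}\label{sec:rev}
We first write the revenue as a function of the reduced form, and then apply Theorem~\ref{thm:sym}.

\subsection{From Mechanisms to Reduced Forms}
In (C), let $a_T(\theta,x)$ be the largest maximizer in $V(\theta,x)=\max_{j\in[m]}\{x(\theta\nu_j+\beta_j)-c_j\}$, and define
\[
J_T(\theta,x)=x\big(\varphi(\theta)\nu_a+\Omega_a\big)-c_a,\qquad a=a_T(\theta,x).
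\]
A function $x(\theta,\tau)$ is \emph{admissible} for $J_T$ if it is nondecreasing in $\theta$ for each $\tau$.

For unrestricted contracts, let the index $0$ stand for exclusion, with $\nu_0=\Omega_0=c_0=0$, and define
\begin{equation}\label{eq:Jstar}
J_*(\theta,x)=\max_{0\le j\le m}\big\{x\big(\bphi(\theta)\nu_j+\Omega_j\big)-c_j\big\}.
\end{equation}
A function $x(\theta,\tau)$ is \emph{admissible} for $J_*$ if it is a nondecreasing function of $\bphi(\theta)$ for each $\tau$.

Let $J=J_T$ in (C), and $J=J_*$ in (H) and (I). In both cases $J(\theta,0)=0$. The \emph{value} of a profile is $\sum_i\E\,J(\theta,x^{(i)}(\theta,\tau))$.

\begin{proposition}\label{prop:reduce}
Under Assumption~\ref{ass:main}, the following hold for any numbers of bidders and slots.
\begin{itemize}
\item[(a)] The revenue of a mechanism with $f$ favorites is at most the value of some feasible admissible profile with $x^{(f+1)}=\cdots=x^{(n)}$.
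\item[(b)] The value of every such profile is the revenue of a mechanism with $f$ favorites.
\end{itemize}
Part (a) with $J=J_*$ holds for all contracts even without Assumption~\ref{ass:main}.
\end{proposition}
\begin{proof}
We use the following monotonicity fact. Let $j>l$ and $x>0$, and let $\gamma_j,\gamma_l$ be any reals. If
\begin{equation}\label{eq:mono}
x\big(y(\nu_j-\nu_l)+\gamma_j-\gamma_l\big)\ge c_j-c_l,
\end{equation}
then the bracket is nonnegative. So the inequality persists when $x$ or $y$ increases, and becomes strict when $y$ increases. In particular, the largest maximizer of $x(y\nu_j+\gamma_j)-c_j$ is nondecreasing in $x>0$ and in $y$.

\paragraph{Part (a).}
Fix a bidder and her ticket. Let $x(\theta)$, $a(\theta)$ and $U(\theta)$ be her equilibrium winning probability, action and utility. Each pair of message and action gives a utility that is affine in $\theta$. Hence $U$ is convex, with the nondecreasing subgradient $g(\theta)=x(\theta)\nu_{a(\theta)}$. It follows that $\E[U]=U(0)+\E[hg]$. Her contribution to the revenue is the surplus she creates minus her utility, which is
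\begin{equation}\label{eq:rev}
\E\big[x(\varphi\nu_a+\Omega_a)-c_a\big]-U(0),\qquad\text{where }U(0)\ge0.
\end{equation}

In (C), her action affects neither the allocation nor the payment, so $a(\theta)$ attains $V(\theta,x(\theta))$. For $\theta<\theta'$, adding the two incentive constraints gives
\[
V(\theta',x(\theta'))-V(\theta,x(\theta'))\ge V(\theta',x(\theta))-V(\theta,x(\theta)).
\]
The right derivative of $V$ in $\theta$ is $x\nu_{a_T(\theta,x)}$, which is strictly increasing in $x$. Thus $x(\theta')\ge x(\theta)$. By the strict form of \eqref{eq:mono}, any two actions tie at no more than one type. So $a(\theta)=a_T(\theta,x(\theta))$ almost everywhere, and \eqref{eq:rev} is at most $\E\,J_T(\theta,x)$.

For arbitrary contracts, \eqref{eq:iron} bounds \eqref{eq:rev} by $\E\,J_*(\theta,x)$. It remains to make $x(\theta,\tau)$ admissible. The function $J_*$ is convex in its second argument. Its right derivative at $s>0$ is
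\[
J_*'(\theta,s)=\big(J_*(\theta,s)+c_j\big)/s,
\]
where $j$ is the largest maximizer in \eqref{eq:Jstar}. Hence $J_*'$ is nonnegative and nondecreasing in both $s$ and $\bphi(\theta)$. We have
\[
\E\,J_*(\theta,x)=\int_0^1\E\big[\mathbf 1\{x>s\}\,J_*'(\theta,s)\big]\,ds.
\]
Replace $x$ by the nondecreasing function of $u$ with the same distribution. Each event $\{x>s\}$ moves to the top quantiles, so the value does not decrease. The new function is admissible, and feasibility and symmetry are preserved.

\paragraph{Part (b).}
We build a direct mechanism. Fix a bidder and her ticket. In (H) and (I), let $j(\theta)$ be the largest maximizer in $J_*(\theta,x(\theta))$, with $j(\theta)=0$ if $x(\theta)=0$. By \eqref{eq:mono}, it is a nondecreasing function of $\bphi(\theta)$. Lower $x(\theta)$ to zero wherever $j(\theta)=0$. This preserves the value, feasibility and admissibility.

A report $\theta'$ wins with probability $x(\theta')$, by a rule from Lemma~\ref{lem:border}. When $x(\theta')>0$, its contract is as follows.
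\begin{itemize}
\item In (C), it is $T$. Type $\theta$ then takes action $a_T(\theta,x(\theta'))$.
\item In (H), it is $\Omega(q)-h(\theta')\vq(q)$, plus a constant that makes it nonnegative. Type $\theta$ then takes the largest maximizer of $x(\theta')\big((\theta-h(\theta'))\nu_j+\Omega_j\big)-c_j$ over $[m]$. For $\theta'=\theta$, this is $j(\theta)$.
\item In (I), separating $\mathbf s_j$ from the convex hull of the other distributions gives a bounded $F_j\ge0$ with $\E_{\mathbf s_j}F_j\ge\E_{\mathbf s_l}F_j+1$ for $l\ne j$. The contract is $(B\nu_m+c_m)F_{j(\theta')}/x(\theta')$. Every type then takes action $j(\theta')$.
\end{itemize}
Let $W(\theta,\theta')$ be the utility before payment of type $\theta$ who reports $\theta'$ and takes her best action. Its right derivative $W_1(\theta,\theta')$ in $\theta$ is $x(\theta')\nu_j$, where $j$ is that action. In each case, $W_1$ is nondecreasing in $\theta'$ by \eqref{eq:mono}. In (H), this step uses that $h$ is nonincreasing.

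Charge $W(\theta',\theta')-\int_0^{\theta'}W_1(z,z)\,dz$ for the report $\theta'$. Truthful reporting gives a nonnegative utility, with $U(0)=0$. Its advantage over any joint deviation in which the report is $\theta'$ is at least
\[
\int_{\theta'}^{\theta}\big(W_1(z,z)-W_1(z,\theta')\big)\,dz\ge0 .
\]
So we have an equilibrium, and \eqref{eq:rev} equals $\E\,J(\theta,x)$. In (H) and (I), this uses the equality case of \eqref{eq:iron}. Bidders with the same function are treated in the same way.
\end{proof}

\subsection{The Main Theorem}
\begin{theorem}[Auction or Negotiation]\label{thm:main}
For $n$ identical bidders and $k<n$ slots, under Assumption~\ref{ass:main},
\[
\OPT\le k\cdot\NEG+\Big(1-\frac kn\Big)\AUC .
\]
In particular, $\max\{k\cdot\NEG,\AUC\}\ge\frac{n}{2n-k}\,\OPT$.
\end{theorem}

Two remarks precede the proof.

\paragraph{Optimizing the contract.}
In (C), the inequality holds for each $T$. It therefore also holds when each benchmark optimizes $T$ over a given family. For the linear contracts $T(q)=tq$, the left side is the value of the joint design problem posed by \citet{bu2026}.

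\paragraph{Other objectives.}
The proof uses only that the value is a sum of terms $\E\,J(\theta,x^{(i)})$ and that admissibility is preserved by pointwise maxima and minima. So the inequality holds when any bounded $J$ is maximized over monotone reduced forms, provided symmetric auctions may use tickets. This is the framework of \citet{aks2026} with identical bidders. If monotonicity is not required, as in welfare maximization, the type space can be arbitrary.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a feasible admissible profile, and put $R_r=\E\,J(\theta,x^{[r]})$. Sorting does not change the value, so the value is $R_1+\cdots+R_n$. Each $x^{[r]}$ is admissible, and is feasible for a single bidder. By Proposition~\ref{prop:reduce}(b), $R_r\le\NEG$.

Next, apply Theorem~\ref{thm:sym} with $f=0$, and encode the old ticket and the rank in one new ticket. This gives a feasible, admissible and symmetric profile. Hence
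\[
\AUC\ge\frac n{n-k}\,(R_{k+1}+\cdots+R_n).
\]
Together, $R_1+\cdots+R_n\le k\cdot\NEG+(1-k/n)\AUC$. Proposition~\ref{prop:reduce}(a) completes the proof.
\end{proof}

\subsection{Optimal Symmetric Auction and Full Pass-Through}
In (H) and (I), both terms on the right side of Theorem~\ref{thm:main} have closed forms. The reason is that $J_*$ is convex and supermodular for every set of actions, so the majorization argument of \citet{gershkov2021} applies. Let $x_0(u)=\Pr[\Bin(n-1,1-u)<k]$ be the probability that quantile $u$ is among the $k$ highest.

\begin{proposition}\label{prop:explicit}
With any contracts, a symmetric auction earns at most $n\,\E\,J_*(\theta,x_0(u))$. In (H) and (I),
\[
\AUC=n\,\E\,J_*(\theta,x_0(u))\qquad\text{and}\qquad\NEG=\E\,J_*(\theta,1).
\]
In (H), an optimal symmetric auction uses no tickets. It selects the $k$ highest types above a reserve, and a winner of type $\theta$ receives the contract $\Omega(q)-h(\theta)\vq(q)$ plus a constant.
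\end{proposition}
\begin{proof}
By the proof of Proposition~\ref{prop:reduce}(a), it suffices to bound the value of a feasible symmetric profile $x(u)$ that is nondecreasing in $u$. By \eqref{eq:border}, for every $v\in[0,1]$,
\[
\int_v^1x(u)\,du\le\frac1n\,\E\min\{k,\Bin(n,1-v)\}=\int_v^1x_0(u)\,du.
\]
The function $\lambda(u)=J_*'(\theta,x(u))$ is nonnegative and nondecreasing. By convexity,
\[
\E\,J_*(\theta,x_0)-\E\,J_*(\theta,x)\ge\int_0^1\lambda(u)\big(x_0(u)-x(u)\big)\,du\ge0 .
\]
Proposition~\ref{prop:reduce}(b) implements $x_0$, and in (H) its construction is the stated auction. For one bidder, $x\equiv1$ is optimal because $J_*$ is nondecreasing in $x$.
\end{proof}

Now let $k=1$ and $\Omega(q)=\omega q$ with $\omega>0$. Consider the second-price auction with the full pass-through contract $T=\Omega$. \citet[Appendix~B]{bu2026} show that, in its symmetric equilibrium, type $\theta$ wins with probability $D(\theta)^{n-1}$ and takes an action maximizing $D(\theta)^{n-1}(\theta\nu_j+\Omega_j)-c_j$. They also show that, as $n\to\infty$, its revenue tends to
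\[
\bar R=\int_0^1\max_{j\in[m]}\Big\{B\nu_j+\Omega_j-\frac{c_j}{s}\Big\}\,ds .
\]

\begin{corollary}\label{cor:pass}
Let $k=1$ and $\Omega(q)=\omega q$ with $\omega>0$.
\begin{enumerate}
\item Under Assumption~\ref{ass:main}, $\OPT\le\NEG+\bar R$ for every $n$.
\item Announce $T=\Omega$ and toss a public coin before the investments. With probability $n/(2n-1)$, award the slot to bidder $1$. Otherwise, run the second-price auction, played in its symmetric equilibrium. The expected welfare (values plus benefits minus costs) is at least $n/(2n-1)$ times that of any mechanism. Assumption~\ref{ass:main} is not needed for this part.
\end{enumerate}
\end{corollary}
\begin{proof}
For part 1, substitute $s=u^{n-1}$ in Proposition~\ref{prop:explicit} and use $\bphi\le B$:
\[
\Big(1-\frac1n\Big)\AUC\le\int_0^1s^{1/(n-1)}\,\frac{\max_j\{s(B\nu_j+\Omega_j)-c_j\}}{s}\,ds\le\bar R.
\]
Then apply Theorem~\ref{thm:main}.

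For part 2, define $J_W$ by \eqref{eq:Jstar} with $\theta$ in place of $\bphi(\theta)$. The welfare of any mechanism is at most $\sum_r\E\,J_W(\theta,x^{[r]})$. The first term is at most $\E\,J_W(\theta,1)$, which is the welfare of the direct award. By Theorem~\ref{thm:sym}, the other terms sum to $1-1/n$ times the $J_W$-value of a feasible symmetric profile. The rearrangement and majorization arguments above apply to $J_W$ with $u=D(\theta)$. They bound this value by $n\,\E\,J_W(\theta,D(\theta)^{n-1})$, which is the welfare of the auction. Multiplying by $n/(2n-1)$ gives the claim.
\end{proof}

\subsection{Mechanisms with Few Favorites}
\begin{theorem}[Few Favorites Suffice]\label{thm:fav}
For identical bidders, under Assumption~\ref{ass:main} and for $0\le f\le n$,
\[
\FAV_f\ge\Big(1-\frac k{f+1}\Big)\OPT .
\]
For $k=1$ and each $f\ge1$, no fraction larger than $1-1/(4f+2)$ holds for all $n$ and all instances, in either (C) or (I).
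\end{theorem}
\begin{proof}
Take a feasible admissible profile, with $R_r$ as before, and fix $g\in\{0,\ldots,f\}$. If $g<n-k$, apply Theorem~\ref{thm:sym} with $g$ favorites. Otherwise, keep $x^{[1]},\ldots,x^{[g]}$ and exclude everyone else, which is feasible by Lemma~\ref{lem:sort}. In both cases, lower to zero every $x^{[r]}$ with $R_r<0$. A mechanism with $g$ favorites also has $f$ favorites, so Proposition~\ref{prop:reduce}(b) gives
\[
\FAV_f\ge\sum_{r\in[n]\setminus\{g+1,\ldots,g+k\}}(R_r)_+ .
\]
Each $r$ is omitted for at most $k$ of the $f+1$ choices of $g$. Averaging over $g$ and using Proposition~\ref{prop:reduce}(a) proves the guarantee. The second statement is proved in Sect.~\ref{app:fav}.
\end{proof}

\section{Tightness}\label{sec:tight}
A \emph{shortlist auction} invites some number $\ell\in[n]$ of bidders and runs a symmetric auction among them. Both an open symmetric auction and $k$ identical negotiations are shortlist auctions.

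\begin{theorem}[Tightness]\label{thm:tight}
Fix $n>k\ge1$ and $\delta>0$. There is an instance with three actions, deterministic qualities, a monotone hazard rate and a linear $\Omega$, in which
\begin{itemize}
\item some mechanism with the common contract $T=\Omega$ earns at least $2-k/n-\delta$, and
\item every shortlist auction, with any contracts, earns at most $1+\delta$.
\end{itemize}
Hence Theorem~\ref{thm:main} is tight in each of (C), (H) and (I).
\end{theorem}

In this instance, action $2$ has a thin margin and pays only for a bidder who is almost sure to win. Action $3$ pays only for rare high types, so the auctioneer needs all bidders in order to find them.

\begin{proof}
We let $L\to\infty$ with $n$ and $k$ fixed. Let $B=L+2$ and $D(\theta)=(1-e^{-\theta})/(1-e^{-B})$. Then $h(\theta)=1-e^{\theta-B}$ is decreasing. Define $\theta^\circ$ by $\varphi(\theta^\circ)=L$, and call a type \emph{high} if it is at least $\theta^\circ$. Since $\theta^\circ-L=h(\theta^\circ)$, we have $L+\frac12\le\theta^\circ\le L+1$. Let $\varepsilon=1-D(\theta^\circ)\le e^{-L}$. Then
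\[
\rho:=\E(\varphi-L)_+=(\theta^\circ-L)\varepsilon\in[\varepsilon/2,\varepsilon].
\]
Put $K=1/(n\rho)$, $M=\sqrt L$ and $\eta=1/k-1/n$, so that $e^L/n\le K\le2/(n\varepsilon)$. The three actions yield qualities $0,1,2$, and $\Omega(q)=Mq$. Finally, set
\[
(\nu_1,\nu_2,\nu_3)=(L^{-3},L^{-2},K),\qquad(c_1,c_2,c_3)=(0,\;M-\eta,\;KL+2M).
\]

\paragraph{An asymmetric mechanism.}
Let every high type win with probability $1-n\varepsilon$. Let the other types win with probability $1-3/L$ for bidders $1,\ldots,k$, and with probability $0$ for the remaining bidders. For large $L$, this profile is admissible. To see that it is feasible, serve bidders $1,\ldots,k$ if nobody is high, serve the high bidder if there is exactly one, and then lower the probabilities.

Use $T=\Omega$. Before payment, action $1$ gives utility $o(1)$, and action $2$ gives at most $\eta+o(1)$. For a high type, action $3$ gives at least $K/2-n\varepsilon(BK+2M)$, which tends to infinity. So high types take action $3$. For each bidder, they contribute to the value at least
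\[
K\rho-n\varepsilon^2(BK+2M)=\frac1n-o(1).
\]
For the other types of bidders $1,\ldots,k$, action $3$ gives negative utility because $(1-3/L)B<L$, while action $2$ gives at least $\eta-3/\sqrt L$. They take action $2$, and $J_T=\eta+o(1)$ uniformly. By Proposition~\ref{prop:reduce}(b), the revenue is at least $1+k\eta-o(1)=2-k/n-o(1)$.

\paragraph{Shortlist auctions.}
Checking each action gives
\[
J_*(\theta,x)\le K(\varphi(\theta)-L)_++\eta\cdot\mathbf 1\{x>1-\eta/M\}+B\nu_2 .
\]
By Proposition~\ref{prop:reduce}(a), a shortlist of size $\ell$ earns at most $\ell/n+\ell\eta p+o(1)$, where $p=\Pr[x>1-\eta/M]$ for some feasible symmetric profile $x$. If $\ell\le k$, this is at most $k/n+k\eta+o(1)=1+o(1)$. If $\ell>k$, apply \eqref{eq:border} to the set $\{x>1-\eta/M\}$ for $k+1$ bidders:
\[
(k+1)p\,(1-\eta/M)\le(k+1)p-p^{k+1}.
\]
Thus $p^k\le(k+1)\eta/M=o(1)$, and the revenue is again at most $1+o(1)$.
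\end{proof}

The same estimates show that both procedures are needed. If action $3$ is removed, then $\AUC=o(1)$, while $\OPT\ge1-k/n-o(1)$. If action $2$ is removed instead, then $k\cdot\NEG\le k/n+o(1)$, while $\OPT\ge1-o(1)$.

\section{Conclusion and Future Work}\label{sec:conclusion}
With sunk investments, symmetric auctions can be far from optimal for identical bidders. Under Assumption~\ref{ass:main}, the option of negotiating instead reduces the worst-case gap to exactly $2-k/n$, and $O(k/\varepsilon)$ favorites reduce the relative loss to $\varepsilon$.

We have not characterized the optimal mechanism itself. Our revenue guarantees also leave one case open: unrestricted contracts when the hazard rate is not monotone and some action's quality distribution is a mixture of the others. There, sorting the winning probabilities splices together different menus of contracts, and we do not know how to preserve incentives. Two further directions are bidders with different type distributions and slots of different prominence.

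\appendix
\section{Omitted Proofs}
\subsection{Proof of Lemma~\ref{lem:border}}\label{app:border}
The left side of \eqref{eq:border} is the expected number of winners $i$ with $z^{(i)}\in A_i$, so the condition is necessary.

For sufficiency, work in the Hilbert space of $L^2$ profiles whose last $n-f$ functions agree. The case $f=n$ imposes no symmetry. The reduced forms of rules that are symmetric in these bidders form a convex, weakly compact set. If $x$ lies outside it, a profile $\lambda$ in the same space separates $x$ from it strictly. The best rule for $\lambda$ selects up to $k$ bidders with the largest positive $\lambda^{(i)}(z^{(i)})$, breaking ties uniformly. Hence
\[
\int_0^\infty\sum_i\int_{\{\lambda^{(i)}>v\}}x^{(i)}\,d\pi^{(i)}\,dv\ \ge\ \sum_i\E[\lambda^{(i)}x^{(i)}]\ >\ \int_0^\infty\E\min\big\{k,\#\{i:\lambda^{(i)}>v\}\big\}\,dv .
\]
So \eqref{eq:border} fails for the sets $A_i=\{\lambda^{(i)}>v\}$ at some $v$, and these sets agree for $i>f$.

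This gives a rule with the required reduced form outside null sets. When exactly one bidder's draw lies in her null set, let her win with the required probability and select nobody else. Then equality holds at every draw. \qed

\subsection{Proof of the Second Part of Theorem~\ref{thm:fav}}\label{app:fav}
Let $k=1$, $b=2f$ and $n\ge b+2$, and let $\varepsilon\to0$. There are two actions, with $\nu_1=\varepsilon^3$, $\nu_2=1$ and $c_2=1-b\varepsilon$, and $\Omega=0$. Choose a continuous positive density on $[0,1]$ with $\Pr[\theta\ge1-\varepsilon^2]=\varepsilon$ and $\Pr[\theta>1/2]\le\varepsilon+\varepsilon^2$.

Consider the following mechanism with $T=0$. Bidder $i\le b$ may enter for the fee
\[
(1-\varepsilon)^{i-1}(1-\varepsilon^2)-c_2=(b-i+1)\varepsilon+O(\varepsilon^2),
\]
and the entrant with the lowest index wins. Entering without investing is unprofitable. So it is an equilibrium that exactly the types $\theta\ge1-\varepsilon^2$ of these bidders enter and invest. The revenue is $\varepsilon^2\big((b^2+b)/2+O(\varepsilon)\big)$.

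Now take any mechanism with $f$ favorites and any contracts. Its revenue is at most its welfare. An investment by a type $\theta\le1/2$ costs more than the value it can create. Let $\varepsilon z_i$ be the probability that bidder $i$ has a type above $1/2$ and invests, and let $S=\sum_iz_i$. The welfare is at most
\[
\varepsilon^3+1-\prod_i(1-\varepsilon z_i)-c_2\varepsilon S=\varepsilon^2\Big(bS-\frac{S^2}2+\frac12\sum_iz_i^2+O(\varepsilon)\Big).
\]
We have $z_i\le1+\varepsilon$ and $z_{f+1}=\cdots=z_n$, so $\sum_iz_i^2\le f+S^2/(n-f)+O(\varepsilon)$. Maximizing over $S$ bounds the revenue by
\[
\frac{\varepsilon^2}{2}\Big(\frac{n-f}{n-f-1}\,b^2+f+O(\varepsilon)\Big).
\]
Let $\varepsilon\to0$ and then $n\to\infty$. The resulting upper bound on $\FAV_f/\OPT$ tends to
\[
\frac{b^2+f}{b^2+b}=1-\frac1{4f+2}.
\]
The instance belongs to (I), and to (C) with $T=0$. \qed

\end{document}
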